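# Convexity of the Orthographic Domain on Real Flag Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthographic retraction takes a tangent step and returns to a submanifold along the normal space of the starting point. We ask for which steps this is possible, and in particular whether these steps form a convex set. We settle the convexity question for real flag manifolds in their standard embeddings, a class that contains the isospectral, Grassmann and Stiefel manifolds. On such a manifold, the domain of the orthographic retraction is convex if and only if the projective retraction is single-valued on the whole tangent space. This happens if and only if each nontrivial irreducible factor is, up to scale, the orbit of a minuscule weight or coweight. The result is a counterpart, for tangent spaces, of Kostant's convexity theorem. In the convex cases, the orthographic retraction is single-valued on its entire domain and solves a convex program; on the interior of that domain, it is the projective retraction reparametrized by the gradient of a convex function.

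**Key words.** orthographic retraction, projective retraction, real flag manifold, hidden convexity, minuscule weight, inverse eigenvalue problem, Stiefel manifold

**AMS subject classifications.** 15A18, 22E46, 52A20, 53C40, 65K05

## 1. Introduction

Optimization algorithms on a submanifold $\mathcal M$ of a Euclidean space use retractions to turn tangent vectors into points of $\mathcal M$. Two constructions are central to the theory of Absil and Malick [1]. Both start from $x+u$, with $u$ tangent at $x$. The *projective* retraction then moves to a nearest point of $\mathcal M$, while the *orthographic* retraction reaches $\mathcal M$ by a smallest correction normal at $x$. Both are shown in [1] to be well defined and of second order for small $u$.

The steps of an algorithm need not be small, and the two constructions then fail in different ways: the nearest point may not be unique, and the normal correction may not exist. The latter exists exactly when $u$ belongs to

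$$\mathcal O(x):=\mathrm P_{\mathrm T_{\mathcal M}(x)}(\mathcal M-x),\tag{1.1}$$

the orthogonal projection of the manifold onto its own tangent space. We call this set the *orthographic domain*. For a sphere, it is a ball. Whenever it is convex, admissible steps can be shortened and averaged without becoming inadmissible. When is it convex?

We answer this question for real flag manifolds, that is, for the orbits of isotropy representations of symmetric spaces. Matrices with prescribed eigenvalues or singular values are the basic examples, and by [4] the class covers the orbits of all polar representations of compact connected groups. Our main result, Theorem 4.2, says that $\mathcal O(x)$ is convex exactly when the projective retraction is never ambiguous, and it lists the orbits where this happens. For symmetric matrices with prescribed spectrum, the condition is that there be at most two distinct eigenvalues. For nonsquare matrices with prescribed singular values, it is that the rank be at most one or that all singular values be equal.

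The paper is organized as follows. Section 2 fixes the notation. Section 3 relates the two retractions by convex conjugacy on an arbitrary compact submanifold. Section 4 states and proves the classification, and then works it out for matrix manifolds.

We close the introduction with related work. Kostant's theorem [8], which extends the Schur–Horn theorem, states that the projection of a real flag manifold onto a Cartan subspace is always convex. For a principal orbit that subspace is a normal space, so (1.1) is the complementary projection. Two-dimensional linear images of the same orbits are studied by Luan and Tam [12]. Ramachandran, Shu and Wang [13] prove the convexity of an image of full dimension, the projection of the rotation group onto its strictly upper triangular entries.

Some of our positive cases are classical in substance. For Hermitian symmetric orbits, they are close to Hermann's convexity theorem [16]. On the Stiefel manifold, the orthographic retraction solves a Riccati equation [1, 6], to which the theory of Riccati inequalities [15] applies, and the projective retraction is known to be nonexpansive [11]. The conjugacy argument of Section 3 adapts Asplund's approach to Chebyshev sets [2]; see also [14]. To our knowledge, the classification is new, and in particular the proof that convexity fails on every orbit outside the list.

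## 2. Retractions and orbits

This section defines the two retractions for steps of any size and collects the facts about orbits that we need.

### 2.1. Background and notation

Let $\mathcal M$ be a compact smooth submanifold of a Euclidean space $\mathcal E$. We fix $x\in\mathcal M$ and abbreviate the tangent and normal spaces as $T=\mathrm T_{\mathcal M}(x)$ and $N=\mathrm N_{\mathcal M}(x)$. The set of points of a closed set $A$ nearest to $z$ is denoted by $\mathrm P_A(z)$, and singletons are identified with points.

*Retractions.* Following [1, Prop. 3.2, Thm. 4.2, Ex. 4.3], we set, for $\xi,u\in T$,

$$R^{\mathrm p}(x,\xi)=\mathrm P_{\mathcal M}(x+\xi),\qquad R^{\mathrm o}(x,u)=\mathrm P_{\mathcal M\cap(x+u+N)}(x+u).$$

The first set is never empty. The second is nonempty exactly when $u\in\mathcal O(x)$. By the inverse function theorem, the compact set $\mathcal O(x)$ is a neighborhood of $0$ in $T$.

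*Convex hulls.* We write $\mathcal C=\operatorname{conv}\mathcal M$ and $\mathcal C_u=\mathcal C\cap(x+u+N)$. For a closed convex set $A$, the map $\mathrm P_A$ is single-valued and $1$-Lipschitz, and a point $y\in A$ equals $\mathrm P_A(z)$ if and only if

$$\langle z-y,\,y'-y\rangle\le0\quad\text{for all }y'\in A.\tag{2.1}$$

### 2.2. Real flag manifolds

We refer to [7, Chaps. II and VI] for the structure theory. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra, with involution $\vartheta$ and Killing form $\kappa$. We use the inner product $\langle y,z\rangle=-\kappa(y,\vartheta z)$. The compact connected group $K$ generated by $\exp(\operatorname{ad}\mathfrak k)$ acts orthogonally on $\mathcal E=\mathfrak p$, and its orbits are the *real flag manifolds*. The model case is $\mathfrak g=\mathfrak{sl}_n(\mathbb R)$, where rotations act by conjugation on traceless symmetric matrices.

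*Roots.* Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. We regard the restricted roots as a subset $\Sigma$ of $\mathfrak a$, with root spaces

$$\mathfrak g_\gamma=\{y:[h,y]=\langle\gamma,h\rangle y\text{ for all }h\in\mathfrak a\}.$$

The set $\Delta=\{\gamma\in\Sigma:2\gamma\notin\Sigma\}$ is a reduced root system with the same Weyl group $W$. Every element of $W$ is induced by an element of $K$. We fix a closed Weyl chamber $\mathfrak a_+$; *simple root* always refers to $\Delta$ and this chamber. For a root $\gamma$, we can choose $E_\gamma\in\mathfrak g_\gamma$ so that $F_\gamma=-\vartheta E_\gamma\in\mathfrak g_{-\gamma}$ satisfies

$$[E_\gamma,F_\gamma]=\gamma^\vee:=2\gamma/\|\gamma\|^2.$$

*Eigenvalues.* Each orbit $K\cdot z$ meets $\mathfrak a_+$ in one point, denoted by $\lambda(z)$. In the model case, this is the ordered spectrum. We have [8, 10]

$$\langle y,z\rangle\le\langle\lambda(y),\lambda(z)\rangle\quad\text{for all }y,z\in\mathfrak p,\tag{2.2}$$

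so $\lambda$ is $1$-Lipschitz. The point $z$ is *regular* if $\lambda(z)$ is interior to $\mathfrak a_+$. The nonregular points form a proper algebraic subset of $\mathfrak p$.

*Orbits.* For $\mathcal M=K\cdot x$ with $x\in\mathfrak a_+$, we have

$$T=[\mathfrak k,x]=\bigoplus_{\gamma\in\Sigma,\ \langle\gamma,x\rangle>0}(\mathfrak g_\gamma\oplus\mathfrak g_{-\gamma})\cap\mathfrak p,\qquad N=\{\nu\in\mathfrak p:[\nu,x]=0\}.\tag{2.3}$$

For $h\in\mathfrak a_+$, let $K_h$ be the identity component of its stabilizer. The maximizers of $\langle h,\cdot\rangle$ on $\mathcal M$ form one $K_h$-orbit [3, Prop. 3.1], and $x$ is among them by (2.2). Hence

$$\operatorname*{argmax}_{y\in\mathcal M}\,\langle h,y\rangle=K_h\cdot x.\tag{2.4}$$

Both retractions are $K$-equivariant, so it suffices to study them at $x$.

## 3. Duality between the two retractions

In this section, $\mathcal M$ is any compact smooth submanifold. For $u\in\mathcal O(x)$ and $\xi\in T$, put

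$$e(u)=\min_{y\in\mathcal M\cap(x+u+N)}\tfrac12\|y-x\|^2,\qquad \varphi(\xi)=\tfrac12\|\xi\|^2-\tfrac12\operatorname{dist}(x+\xi,\mathcal M)^2 .$$

Thus $e$ is half the squared length of the orthographic displacement, while $\varphi$ is built from the projective correction.

**Proposition 3.1 (Conjugacy).** *We have $\varphi(\xi)=\max_{u\in\mathcal O(x)}\{\langle\xi,u\rangle-e(u)\}$. If $y\in R^{\mathrm p}(x,\xi)$ and $u=\mathrm P_T(y-x)$, then*

$$y\in R^{\mathrm o}(x,u)\subset R^{\mathrm p}(x,\xi).\tag{3.1}$$

*If moreover $R^{\mathrm p}(x,\cdot)$ is single-valued on $T$, then $\mathcal O(x)$ is convex, the function $\varphi$ is differentiable with gradient*

$$\Phi(\xi):=\mathrm P_T\big(R^{\mathrm p}(x,\xi)-x\big),\tag{3.2}$$

*and $\Phi(T)$ contains the interior of $\mathcal O(x)$.*

*Proof.* Expanding the squared distance gives

$$\varphi(\xi)=\max_{y\in\mathcal M}\big\{\langle\xi,y-x\rangle-\tfrac12\|y-x\|^2\big\},\tag{3.3}$$

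and the set of maximizers is $R^{\mathrm p}(x,\xi)$. Maximizing first over each set $\mathcal M\cap(x+u+N)$ proves the first assertion. For $y'$ in that set,

$$\|x+\xi-y'\|^2=\|\xi-u\|^2+\|x+u-y'\|^2,$$

which gives (3.1).

Suppose that the maximizer in (3.3) is always unique. By Danskin's theorem, the convex function $\varphi$ is differentiable with gradient $\Phi$. Let $u$ be interior to $\operatorname{conv}\mathcal O(x)$. By (3.3), there are $\varepsilon>0$ and $c$ such that $\varphi(\xi)-\langle\xi,u\rangle\ge\varepsilon\|\xi\|-c$. The left-hand side therefore has a minimizer, at which $\Phi(\xi)=u$. We obtain

$$\operatorname{int}\operatorname{conv}\mathcal O(x)\subset\Phi(T)\subset\mathcal O(x).$$

Since $\mathcal O(x)$ is compact with nonempty interior, taking closures shows that it is convex. □

**Remark 3.2.** In general, convexity of $\mathcal O(x)$ does not make $R^{\mathrm p}$ single-valued. On a connected closed curve, $\mathcal O(x)$ is always an interval, although a tangent line may contain points with several projections. □

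More can be said when projecting onto the convex hull already lands on the manifold.

**Proposition 3.3 (Exact convex relaxation).** *Let $\mathcal M$ be compact and real analytic, and assume that*

$$\mathrm P_{\mathcal C}(x+\xi)\in\mathcal M\quad\text{for all }\xi\in T.\tag{3.4}$$

*Then the following hold.*

1. *We have $R^{\mathrm p}(x,\xi)=\mathrm P_{\mathcal C}(x+\xi)$. This map of $\xi$ is single-valued, $1$-Lipschitz and analytic on $T$.*
2. *We have $\mathcal O(x)=\mathrm P_T(\mathcal C-x)$, and $\Phi$ is an analytic diffeomorphism from $T$ onto $\operatorname{int}\mathcal O(x)$. On this interior, $R^{\mathrm o}(x,u)=R^{\mathrm p}(x,\Phi^{-1}(u))$.*
3. *For every $u\in\mathcal O(x)$, the set $R^{\mathrm o}(x,u)$ is the single point $\mathrm P_{\mathcal C_u}(x+u)$, which is also $\lim_{t\uparrow1}R^{\mathrm o}(x,tu)$. If $\mathcal M$ lies on a sphere centered at $0$, this point is the unique maximizer of $\langle x,\cdot\rangle$ over $\mathcal C_u$.*

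*Proof.* In item 1, only analyticity needs an argument. Let $z=x+\xi$, $y=\mathrm P_{\mathcal C}(z)$ and $v=z-y$. By (2.1), $y$ maximizes $\langle v,\cdot\rangle$ on $\mathcal M$. The Hessian of this function at $y$, which is the shape operator $S_v$, is thus negative semidefinite.

Consider the map $G(y',v')=y'+v'$ on the normal bundle. At $(y,v)$, the tangential part of its derivative is $(I-S_v)\dot y$, and its derivative along the fiber is the identity. Hence $G$ is a local analytic diffeomorphism there. Since $\mathcal M$ is compact and $y$ is the only projection of $z$, all projections of points near $z$ are near $y$. Near $z$, the map $\mathrm P_{\mathcal M}$ is therefore the first component of $G^{-1}$. It is analytic, and

$$\mathrm{DP}_{\mathcal M}(z)=(I-S_v)^{-1}\mathrm P_{\mathrm T_{\mathcal M}(y)}.\tag{3.5}$$

We turn to item 2. The set $\mathcal O(x)$ is convex by Proposition 3.1, so it equals $\mathrm P_T(\mathcal C-x)$. By (3.5), $\mathrm D\Phi(\xi)$ is positive semidefinite with kernel $T\cap\mathrm N_{\mathcal M}(y)$. Let $\eta$ belong to this kernel. Then $G(y,v+t\eta)=z+t\eta$, so $R^{\mathrm p}(x,\xi+t\eta)=y$ for small $t$, and by analyticity for all real $t$. Now (2.1) gives

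$$\langle v+t\eta,y'-y\rangle\le0\quad\text{for all }t\in\mathbb R,\ y'\in\mathcal M.$$

Thus $\langle\eta,\cdot\rangle$ is constant on $\mathcal M$, so $\eta\perp T$ and $\eta=0$.

The Hessian of $\varphi$ is therefore positive definite everywhere, and $\Phi$ is an injective local diffeomorphism. Its image is an open subset of $\mathcal O(x)$ that contains $\operatorname{int}\mathcal O(x)$, so it equals this interior. The formula for $R^{\mathrm o}$ follows from (3.1).

For item 3, let $u\in\mathcal O(x)$ and $0<t<1$. Then $tu$ is interior to $\mathcal O(x)$, so $tu=\Phi(\xi_t)$ for some $\xi_t\in T$. Put $y_t=R^{\mathrm o}(x,tu)=\mathrm P_{\mathcal C}(x+\xi_t)$. For $y'\in\mathcal C_u$, both $ty'+(1-t)x$ and $y_t$ lie in $\mathcal C_{tu}$, so their difference is orthogonal to $\xi_t$. Hence (2.1) gives

$$\langle x-y_t,\ ty'+(1-t)x-y_t\rangle\le0 .$$

Any cluster point $y$ of $y_t$ as $t\uparrow1$ thus lies in $\mathcal M\cap\mathcal C_u$ and satisfies

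$$\langle x-y,y'-y\rangle\le0\quad\text{for all }y'\in\mathcal C_u.\tag{3.6}$$

Since $u\perp y'-y$, this says that $y=\mathrm P_{\mathcal C_u}(x+u)$. In particular the cluster point is unique, and it is the only point of $\mathcal M\cap\mathcal C_u$ nearest to $x+u$.

Finally, in the spherical case we have $\|y'\|\le\|y\|$. Then (3.6) gives $\langle x,y-y'\rangle\ge\langle y,y-y'\rangle\ge\frac12\|y-y'\|^2$. □

## 4. Convexity on real flag manifolds

We now let $\mathcal M=K\cdot x$ with $x\in\mathfrak a_+$. In this setting, contrary to Remark 3.2, convexity of the domain implies all the other properties of Section 3.

### 4.1. Orbits of minuscule type

For a simple root $\alpha$, the vector $\lambda(\alpha)$ is the dominant root in $W\alpha$. It is the highest root of the irreducible component of $\Delta$ containing $\alpha$ if $\alpha$ is long, and the highest short root otherwise.

**Definition 4.1 (Minuscule type).** *The point $x\in\mathfrak a_+$, and its orbit, are of* minuscule type *if every simple root $\alpha$ satisfies*

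$$\langle\alpha,x\rangle=0\qquad\text{or}\qquad\langle\alpha,x\rangle=\langle\lambda(\alpha),x\rangle.$$

Every simple root of the component occurs in $\lambda(\alpha)$ with a positive integer coefficient. So the condition means that, in each component, at most one simple root $\alpha$ is nonzero on $x$, and that this root has coefficient one in $\lambda(\alpha)$. Equivalently, each component of $x$ is zero or a positive multiple of a minuscule weight or coweight. In standard coordinates, with $s>0$, the nonzero possibilities are as follows.

| Component of $\Sigma$ | Component of $x$ |
|---|---|
| $A_r$ | a vector with exactly two distinct entries |
| $B_r,\ C_r,\ BC_r$ | $(s,0,\dots,0)$ or $(s,\dots,s)$ |
| $D_r$, $r\ge4$ | $(s,0,\dots,0)$ or $(s,\dots,s,\pm s)$ |
| $E_6$ | $s\omega_1$ or $s\omega_6$ (Bourbaki numbering) |
| $E_7$ | $s\omega_7$ |
| $E_8,\ F_4,\ G_2$ | none |

**Theorem 4.2 (Convex orthographic domains).** *For a real flag manifold $\mathcal M=K\cdot x\subset\mathfrak p$ with $x\in\mathfrak a_+$, the following are equivalent:*

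(i) *the orthographic domain $\mathcal O(x)$ is convex;*

(ii) *the projective retraction $R^{\mathrm p}(x,\cdot)$ is single-valued on $T$;*

(iii) *$\mathrm P_{\mathcal C}(x+\xi)\in\mathcal M$ for all $\xi\in T$;*

(iv) *$\mathcal M$ is of minuscule type.*

*In that case, all conclusions of Proposition 3.3 hold.*

The simplest orbit that is not of minuscule type already shows how convexity fails.

**Example 4.3 (Three distinct eigenvalues).** Let $\mathcal M$ consist of the symmetric $3\times3$ matrices with spectrum $(1,0,-1)$, and let $x=\operatorname{Diag}(1,0,-1)$. Then $\mathcal O(x)$ is the set of their off-diagonal parts.

Let $J$ be the all-ones matrix. The matrix $J/3-ww^\top$ lies in $\mathcal M$ for each unit vector $w$ orthogonal to $(1,1,1)$. The choice $w=(1,-1,0)/\sqrt2$ and its permutations give the off-diagonal triple $(\frac56,\frac13,\frac13)$ and its permutations. Their average is $(\frac12,\frac12,\frac12)$.

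A diagonal $(d_1,d_2,d_3)$ completing this average to a matrix in $\mathcal M$ would have to satisfy

$$\textstyle\sum_i d_i=0,\qquad\sum_i d_i^2=\frac12,\qquad d_1d_2d_3=-\frac14 .$$

The second equation implies $|d_1d_2d_3|\le6^{-3/2}<\frac14$, so no such diagonal exists. □

### 4.2. Proof of the main result

We use three lemmas. The first gives the sufficiency of (iv). The second derives an algebraic constraint from convexity, and the third constructs tangent vectors that violate it.

**Lemma 4.4 (Tangent steps do not shrink gaps).** *If $x$ is of minuscule type, then $\lambda(x+\xi)-x\in\mathfrak a_+$ for all $\xi\in T$.*

*Proof.* Let $\alpha$ be a simple root and $f(z)=\langle\alpha,\lambda(z)\rangle$. We must show that $f(x+\xi)\ge\langle\alpha,x\rangle$. This is clear if $\langle\alpha,x\rangle=0$, so assume that $\langle\alpha,x\rangle=\langle\lambda(\alpha),x\rangle$.

We first establish the Lidskii-type inequality

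$$f(z+sx)\le f(z)+s\langle\lambda(\alpha),x\rangle\qquad(z\in\mathfrak p,\ s\ge0),\tag{4.1}$$

by differentiation, in the spirit of [9]. Let $z=k\cdot h$ be regular, with $h=\lambda(z)$. By (2.3) applied at $h$, we can write $k^{-1}\cdot x=[A,h]+h'$ with $A\in\mathfrak k$ and $h'=\mathrm P_{\mathfrak a}(k^{-1}\cdot x)$. Then

$$z+tx=k\exp(t\operatorname{ad}A)(h+th')+O(t^2),$$

so $\lambda(z+tx)=h+th'+O(t^2)$. The derivative of $f$ at $z$ in the direction $x$ is therefore $\langle k\cdot\alpha,x\rangle$, which is at most $\langle\lambda(\alpha),x\rangle$ by (2.2). A line through a regular point contains only finitely many nonregular points. Integrating gives (4.1) for regular $z$, and continuity gives it for all $z$.

Since $\xi$ is tangent, $\operatorname{dist}(x+t\xi,\mathcal M)=O(t^2)$. The function $f$ is Lipschitz, positively homogeneous, and equal to $\langle\alpha,x\rangle$ on $\mathcal M$. Hence

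$$f\big((1+s)x+\xi\big)=(1+s)\langle\alpha,x\rangle+O(1/s)\quad\text{as }s\to\infty.$$

Applying (4.1) to $z=x+\xi$ gives $f(x+\xi)\ge\langle\alpha,x\rangle+O(1/s)$, and we let $s\to\infty$. □

The next lemma rests on a dimension count: a convex set that is a smooth image of a manifold has at most the dimension of that manifold (compare [13, Thm. 7]). We apply it to a face of $\mathcal O(x)$.

**Lemma 4.5 (An obstruction to convexity).** *Let $\xi\in T$, and let $\mathfrak s$ be the Lie subalgebra generated by $x$ and $\xi$. Assume that $\xi=k\cdot h$, where $h\in\mathfrak a_+$ and $k=\exp(\operatorname{ad}A)$ with $A\in\mathfrak s\cap\mathfrak k$. If $\mathcal O(x)$ is convex, then $[\alpha,\xi]=0$ for every root $\alpha$ such that $\langle\alpha,h\rangle=0$ and $\langle\alpha,x\rangle\ne0$.*

*Proof.* Let $\mathcal M_h=K_h\cdot x$, and let $V$ be the linear span of $\mathcal M_h-x$. By (2.4), the maximizers of $\langle\xi,\cdot\rangle$ on $\mathcal M$ form the set $k\cdot\mathcal M_h$. Since $\xi\in T$, its maximizers on $\mathcal O(x)$ form the set $\mathrm P_T(k\cdot\mathcal M_h-x)$.

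This last set is convex, so it has nonempty interior in its affine hull, which is a translate of $\mathrm P_T(k\cdot V)$. It is also a smooth image of $\mathcal M_h$. Hence

$$\dim\mathrm P_T(k\cdot V)\le\dim\mathcal M_h\le\dim\mathrm P_T(V),$$

where the second inequality holds because $\mathrm T_{\mathcal M_h}(x)\subset V\cap T$. By the rank–nullity theorem,

$$\dim\big((k\cdot V)\cap N\big)\ge\dim(V\cap N).\tag{4.2}$$

All elements of $\mathcal M_h$ commute with $h$, so all elements of $k\cdot V$ commute with $\xi$. By (2.3), a vector $\nu\in(k\cdot V)\cap N$ also commutes with $x$. It then commutes with $\mathfrak s$, and in particular with $A$. Thus $\nu=k^{-1}\cdot\nu\in V$. This proves that $(k\cdot V)\cap N\subset V\cap N$, and (4.2) forces equality. Every element of $V\cap N$ therefore commutes with $\xi$.

Now let $\alpha$ be as in the statement. The reflection in $\alpha^\perp$ fixes $h$, so it maps $x$ to another maximizer of $\langle h,\cdot\rangle$ on $\mathcal M$. By (2.4), $x-\langle\alpha,x\rangle\alpha^\vee\in\mathcal M_h$, and so $\alpha\in V$. Since $\alpha\in\mathfrak a\subset N$, we conclude that $[\alpha,\xi]=0$. □

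**Lemma 4.6 (Three nonconvex configurations).** *Let $\alpha$ be a simple root with $\langle\alpha,x\rangle>0$. Then $\mathcal O(x)$ is not convex in each of the following situations.*

(a) *There are $\gamma_1,\gamma_2\in\Delta$ with $\gamma_1\pm\gamma_2\notin\Sigma$, $\langle\gamma_1,x\rangle>\langle\gamma_2,x\rangle>0$ and $\langle\alpha,\gamma_1\rangle\neq0$. Moreover, some $h=c_1\gamma_1^\vee+c_2\gamma_2^\vee$ with $c_1c_2\ne0$ lies in $\mathfrak a_+$ and is orthogonal to $\alpha$.*

(b) *There are $\mu,\mu'\in\Delta$, of equal length and at angle $2\pi/3$, such that*

$$\mu-\mu'\notin\Sigma,\qquad\langle\mu,x\rangle>0,\qquad\langle\mu',x\rangle>0,\qquad\beta:=\mu+\mu'\in\mathfrak a_+,\tag{4.3}$$

*and $\mu'=\alpha$.*

(c) *There are $\mu,\mu'\in\Delta$, of equal length and at angle $2\pi/3$, that satisfy (4.3), with $\langle\alpha,\beta\rangle=0$ and $\langle\alpha,\mu\rangle\ne0$.*

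*Proof.* In each case, we find $\xi$ and $h$ satisfying the assumptions of Lemma 4.5, with $\langle\alpha,h\rangle=0$ and $[\alpha,\xi]\ne0$. Note that $\mathfrak s$ is stable under $\operatorname{ad}x$, so it contains the components of $\xi$ in the eigenspaces of $\operatorname{ad}x$.

In case (a), the triples $(E_{\gamma_i},\gamma_i^\vee,F_{\gamma_i})$ span two commuting copies of $\mathfrak{sl}_2(\mathbb R)$. Take

$$\xi=c_1(E_{\gamma_1}+F_{\gamma_1})+c_2(E_{\gamma_2}+F_{\gamma_2})\in T.$$

The four eigenvalues $\pm\langle\gamma_i,x\rangle$ are distinct, so $\mathfrak s$ contains both copies. In each copy, a rotation carries $\gamma_i^\vee$ to $E_{\gamma_i}+F_{\gamma_i}$. The product of these two rotations is the required $k$. Finally, $[\alpha,\xi]\neq0$ because $c_1\langle\alpha,\gamma_1\rangle\ne0$.

In cases (b) and (c), we have $[E_\mu,F_{\mu'}]=[E_{\mu'},F_\mu]=0$ because $\mu-\mu'\notin\Sigma$. The Serre relations of type $A_2$ then follow from the finite-dimensional representation theory of $\mathfrak{sl}_2$. Writing $e_{ij}$ for the matrix units, we obtain an embedding of $\mathfrak{sl}_3(\mathbb R)$ in $\mathfrak g$ with

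$$e_{12}\mapsto E_\mu,\qquad e_{21}\mapsto F_\mu,\qquad e_{23}\mapsto E_{\mu'},\qquad e_{32}\mapsto F_{\mu'}.$$

We identify $\mathfrak{sl}_3(\mathbb R)$ with its image. Skew-symmetric matrices lie in $\mathfrak k$, and symmetric matrices with zero diagonal lie in $T$. With $a=\langle\mu,x\rangle$ and $b=\langle\mu',x\rangle$, the eigenvalues of $\operatorname{ad}x$ on $e_{12},e_{23},e_{13}$ are $a,b,a+b$. On the transposes, they are the opposites.

In case (b), take

$$\xi=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad h=\operatorname{Diag}(2,-1,-1)=2\beta^\vee-\alpha^\vee .$$

We have $\langle\alpha,h\rangle=0$. Every other simple root has a nonnegative inner product with both $\beta$ and $-\alpha$, so $h\in\mathfrak a_+$. The algebra $\mathfrak s$ contains $e_{13}$, $e_{12}+e_{23}$ and their transposes. It then contains $[e_{13},e_{21}+e_{32}]=e_{12}-e_{23}$ and its transpose, and hence all of $\mathfrak{sl}_3(\mathbb R)$.

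In case (c), take

$$\xi=\begin{bmatrix}0&1&1\\1&0&0\\1&0&0\end{bmatrix},\qquad h=\operatorname{Diag}(\sqrt2,0,-\sqrt2)=\sqrt2\,\beta^\vee .$$

Again $h\in\mathfrak a_+$ and $\langle\alpha,h\rangle=0$. The algebra $\mathfrak s$ contains $e_{12},e_{13}$ and their transposes, which generate $\mathfrak{sl}_3(\mathbb R)$.

In both cases, $\xi$ and $h$ are symmetric matrices with the same spectrum. Hence $\xi=e^Ahe^{-A}$ for some skew-symmetric $A$, which lies in $\mathfrak s\cap\mathfrak k$. In both cases, the $e_{12}$-component of $[\alpha,\xi]$ is $\langle\alpha,\mu\rangle\ne0$. □

We can now assemble the proof.

*Proof of Theorem 4.2.* Assume (iv), and let $\xi\in T$. Write $z=x+\xi=k\cdot\lambda(z)$ and set $y=k\cdot x$. By Lemma 4.4, $\lambda(z-y)=\lambda(z)-x$. For $y'\in\mathcal M$, inequality (2.2) thus gives

$$\langle z-y,y'\rangle\le\langle\lambda(z)-x,x\rangle=\langle z-y,y\rangle .$$

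This extends to all $y'\in\mathcal C$, so $y=\mathrm P_{\mathcal C}(z)$ by (2.1). Hence (iii) holds. Orbits are compact and analytic, so (iii) implies the conclusions of Proposition 3.3, including (ii). Proposition 3.1 shows that (ii) implies (i).

It remains to show that (i) fails when (iv) fails. In that case, by (2.2), some simple root $\alpha$ satisfies

$$0<\langle\alpha,x\rangle<\langle\beta,x\rangle,\qquad\text{where }\beta=\lambda(\alpha).\tag{4.4}$$

We work in the irreducible component of $\Delta$ that contains $\alpha$.

We may assume that $\alpha$ is not the long simple root of a component of type $C_r$, $r\ge2$. Indeed, for $\alpha=2e_r$, condition (4.4) reads $x_1>x_r>0$. Some $j$ then satisfies $0<x_j-x_{j+1}<x_1+x_2$, so the short simple root $e_j-e_{j+1}$ also satisfies (4.4). Three cases remain.

*Case 1: $\alpha$ is short, in type $B_r$ with $r\ge2$ (including $B_2=C_2$).* Here $\alpha=e_r$ and $\beta=e_1$. Take $\gamma_1=\beta+\alpha$, $\gamma_2=\beta-\alpha$ and $h=\beta$. The vectors $\gamma_1\pm\gamma_2$ are $2\beta$ and $2\alpha$, which are not in $\Sigma$ by the definition of $\Delta$. By (4.4), Lemma 4.6(a) applies.

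*Case 2: $\alpha$ is short, in type $G_2$.* Let $\alpha'$ be the long simple root. Take

$$\gamma_1=3\alpha+\alpha',\qquad\gamma_2=\alpha+\alpha',\qquad h=\tfrac12(\gamma_1+3\gamma_2)=3\alpha+2\alpha'.$$

The vectors $\gamma_1\pm\gamma_2$ are not roots, and $\langle\gamma_1,x\rangle>\langle\gamma_2,x\rangle>0$. The vector $h$ is the highest root. Since $\langle\alpha,\alpha'\rangle=-\frac32\|\alpha\|^2$, we have $\langle\alpha,h\rangle=0$ and $\langle\alpha,\gamma_1\rangle\ne0$. Lemma 4.6(a) applies again.

*Case 3: all other possibilities.* The set $\Psi=W\alpha$ is now an irreducible root system with one root length. It is the whole component in types $A$, $D$ and $E$. It has type $D_r$ for the long roots of $B_r$ and the short roots of $C_r$ ($r\ge3$), type $D_4$ for either length in $F_4$, and type $A_2$ for the long roots of $G_2$.

If $\mu,\mu'\in\Psi$ are at angle $2\pi/3$, then $\|\mu-\mu'\|^2=3\|\alpha\|^2$. No root in the corresponding component of $\Sigma$ has this length, so the first condition of (4.3) is automatic. Since $\beta$ is dominant and $\beta\ne\alpha$, the integer $\langle\alpha,\beta^\vee\rangle$ is $0$ or $1$. If it is $1$, then Lemma 4.6(b) applies with $\mu=\beta-\alpha$ and $\mu'=\alpha$, by (4.4).

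Suppose that it is $0$. The span of the roots of $\Psi$ not orthogonal to $\alpha$ is stable under every reflection of $\Psi$. By irreducibility, it is the span of $\Psi$, and it cannot be orthogonal to $\beta$. So some $\mu_0\in\Psi$ is orthogonal to neither $\alpha$ nor $\beta$. After reflections in $\alpha^\perp$ and $\beta^\perp$, we may assume that

$$\langle\mu_0,\alpha^\vee\rangle=\langle\mu_0,\beta^\vee\rangle=1.$$

Let $\mu_1=\mu_0-\alpha\in\Psi$; this root is not orthogonal to $\alpha$ either.

For $i=0,1$, both $\mu_i$ and $\beta-\mu_i$ are roots having a positive inner product with the dominant vector $\beta$. They are thus positive roots, and

$$0\le\langle\mu_i,x\rangle\le\langle\beta,x\rangle .$$

The two numbers $\langle\mu_i,x\rangle$ differ by $\langle\alpha,x\rangle$. By (4.4), they cannot both be endpoints of this interval. Choose $\mu\in\{\mu_0,\mu_1\}$ with $0<\langle\mu,x\rangle<\langle\beta,x\rangle$, and set $\mu'=\beta-\mu$. Then Lemma 4.6(c) applies.

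In all cases, $\mathcal O(x)$ is not convex. □

### 4.3. Matrices with prescribed eigenvalues

Let $X=\operatorname{Diag}(\ell_1I_{n_1},\dots,\ell_qI_{n_q})$ with $\ell_1>\dots>\ell_q$, and let $\mathcal M$ be the set of real symmetric $n\times n$ matrices with the spectrum of $X$. The normal space at $X$ consists of the block-diagonal symmetric matrices, and the tangent space of the symmetric matrices with zero diagonal blocks.

The orthographic retraction thus fills in the diagonal blocks of a tangent matrix so as to obtain a given spectrum. When all $n_i=1$, this is the real symmetric additive inverse eigenvalue problem [5].

**Corollary 4.7 (Isospectral manifolds).** *The symmetric matrices with zero diagonal blocks that admit such a completion form a convex set if and only if $q\le2$. If $q\ge3$, there is a tangent matrix $Z$ for which $X+Z$ has several projections onto $\mathcal M$.*

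*Proof.* After subtracting a multiple of the identity, we apply Theorem 4.2 to $\mathfrak{sl}_n(\mathbb R)$. The simple roots are $e_i-e_{i+1}$, and $\lambda(e_i-e_{i+1})=e_1-e_n$. Definition 4.1 asks that every nonzero gap between consecutive eigenvalues equal $\ell_1-\ell_q$. □

### 4.4. Matrices with prescribed singular values and Stiefel manifolds

**Corollary 4.8 (Prescribed singular values).** *Let $n>m\ge2$, and let $\mathcal M\subset\mathbb R^{n\times m}$ consist of the matrices with singular values $\sigma_1\ge\dots\ge\sigma_m\ge0$. Its orthographic domains are convex if and only if $\sigma_2=0$ or $\sigma_1=\sigma_m$.*

*Proof.* The set $\mathcal M$ is an orbit for $\mathfrak g=\mathfrak{so}(n,m)$. The restricted root system is $B_m$, and $\lambda$ is the vector of singular values. The claim follows from Theorem 4.2 and the table in Section 4.1. □

For example, the partial isometries of rank $r\ge1$ in $\mathbb R^{n\times m}$ have convex orthographic domains for $r=1$ and $r=m$, and for no intermediate rank.

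The case $r=m$ is the Stiefel manifold $V_{n,m}=\{X:X^\top X=I\}$. We spell out what Proposition 3.3 gives there, now allowing $m=n$. Let $Z$ be tangent at $X$ and put $\Omega=X^\top Z$. The normal vectors are the matrices $XS$ with $S$ symmetric. As in [1, §4.5], $X+Z+XS$ lies on the manifold exactly when

$$\mathcal Q(S):=S^2+(I+\Omega^\top)S+S(I+\Omega)+Z^\top Z=0.\tag{4.5}$$

**Example 4.9 (Stiefel manifolds).** The convex hull of $V_{n,m}$ is the unit ball of the spectral norm $\|\cdot\|_2$. Since $(X+Z)^\top(X+Z)=I+Z^\top Z$, all singular values of $X+Z$ are at least one, and (3.4) holds. The relaxed constraint $\|X+Z+XS\|_2\le1$ reads $\mathcal Q(S)\preceq0$.

By Proposition 3.3, equation (4.5) has a symmetric solution if and only if this inequality has one. Whatever the size of $Z$, the solution of smallest norm is then unique, and it solves the semidefinite program

$$\max\{\operatorname{trace}S:\ S=S^\top,\ \|X+Z+XS\|_2\le1\}.$$

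This recovers, for (4.5), the classical link between Riccati equations and inequalities [15]. Theorem 4.2 identifies all real flag manifolds on which the analogous relaxation is exact.

For $m=n$, the polar decomposition gives

$$R^{\mathrm p}(X,X\Omega)=X(I+\Omega)(I+\Omega^\top\Omega)^{-1/2},\qquad\Phi(X\Omega)=X\Omega(I+\Omega^\top\Omega)^{-1/2}.$$

Hence $\mathcal O(X)=\{X\Omega:\Omega^\top=-\Omega,\ \|\Omega\|_2\le1\}$. By items 2 and 3 of Proposition 3.3, the expression $X(\Omega+\sqrt{I-\Omega^\top\Omega})$ of [1, Prop. 4.12] gives the unique value of the orthographic retraction on this whole closed ball. □
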